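\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\emax}{\eta_{\max}}

\title{A Short Proof of the Optimal Learning Rate Schedule\\
for a Random Feature Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best learning rate (LR) schedule for stochastic gradient descent (SGD)
depends on the task. For a power-law random feature model in continuous time,
Bordelon and Mori found polynomial decay in an easy phase, and a plateau
followed by a short anneal in a hard phase. We prove this result by factoring
one quadratic and integrating it in time. The proof takes about a page. It
treats both phases at once, and needs no variational calculus, no ansatz for the
plateau, and no outer optimization over the total learning rate or the switching
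time. It shows that the schedule is the unique global minimizer at every
horizon, and it gives the constants. The phase is decided by whether the vertex
of a parabola lies below or above the stability bound. A separate short argument
shows that in both phases the continuous-time optimum equals the optimal excess
loss of discrete SGD to leading order.
\end{abstract}

\section{Introduction}

A learning rate schedule has two competing jobs. Large steps remove bias
quickly, while small steps keep gradient noise out of the final iterate.
Polynomial decay and warmup-stable-decay (WSD) \cite{hu} are two common
compromises. Bordelon and Mori \cite{bm} showed that each is optimal in one
phase of a solvable model. Their main result \cite[Result 2 and Corollary 1]{bm}
gives the shape of the optimal schedule, its dependence on the horizon $T$, and
the resulting scaling law.

The control problem couples two unknowns: the area under the schedule, and the
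distribution of that area over time. The usual approach fixes the area, finds
the best profile, evaluates its loss, and then optimizes again. A cap on the
learning rate splits this computation into cases. We bypass it, with the
following contributions:
\begin{itemize}
\item We prove the result of \cite{bm} from \textbf{one pointwise inequality},
which certifies the area and the profile together. The complete proof is
Appendix~\ref{app:proof}.
\item The same inequality gives \textbf{existence, uniqueness and a bound on the
optimality gap} among all measurable schedules, for every $T$ and also on the
phase boundary.
\item We check that \textbf{the approximations hide no difficulty}. The proof
applies to the full spectral sums (Appendix~\ref{app:kernels}), and the scaling
law holds for the exact SGD recurrence (Appendix~\ref{app:sgd}).
Appendix~\ref{app:proof} depends on neither supplement.
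\end{itemize}

\subsection{Related Works}

The loss recurrence used here goes back to Bordelon and Pehlevan \cite{bp}. Its
unrolled Volterra form is studied in \cite{paquette,wlc}, and Li et al.\
\cite{fsl} express the loss as a functional of the schedule.

The closest works are \cite{bm} and the concurrent paper of Li et al.\
\cite{li}, and the schedules and exponents below are theirs. In \cite{bm} the
decay profile comes from Noether's theorem, and the switching time from
expanding the loss along a family of WSD schedules. Li et al.\ prove the same
dichotomy for shifted power laws, dividing the problem into the choice of the
area and its allocation. For discrete SGD, they show that polynomial decay
attains the predicted rates, and matching bounds over all bounded schedules
appear in \cite[Proposition E.5]{sign}. Wen et al.\ \cite[Theorem 9]{wen} prove
that the easy-phase schedule is optimal for SGD including the leading constant,
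and they also give a lower bound in the hard phase. We therefore claim no
priority for the conclusions of Result~\ref{res:sgd}.

Our method is the classical verification argument of Carath\'eodory \cite{cara}
and Krotov \cite{krotov}, in which the running cost is bounded below by a total
derivative. The uncapped part of our feedback law is the conservation law of
\cite{bm}, and our choice of multiplier is the usual transversality condition.
What we add is the observation that, with this choice, one elementary
monotonicity makes a single certificate valid for all areas at once.

\section{Model and Test Loss Dynamics}

We write $f\simeq g$ when $f/g\to1$, and $f\asymp g$ when $f/g$ stays between
positive constants.

\subsection{Power Law Random Feature Model}

The features $\psi_k$ are independent centered Gaussians with variances
$\lambda_k$. The label is $\sum_k w_k^*\psi_k$ plus independent centered
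Gaussian noise of variance $\sigma^2>0$, which also absorbs any features that
the student does not see. Starting from $w_0=0$, online SGD with batch size $m$
performs the update
\[
w_{t+1,k}=w_{t,k}-\frac{\eta_t}{m}\sum_{j=1}^m\psi_k^{(j,t)}e^{(j,t)},
\]
where $e^{(j,t)}$ is the prediction minus the label on a fresh sample. As in
\cite{bm}, we work at large model size with
\[
\lambda_k=k^{-b},\qquad \lambda_k(w_k^*)^2=k^{-a}\qquad(k=1,2,\dots),
\qquad a,b>1 .
\]
Throughout, $\alpha=(a-1)/b>0$ and $\gamma=2-1/b\in(1,2)$.

\subsection{Test Loss Dynamics}

\begin{theorem}[\cite{bp,bm}]\label{thm:dyn}
Let $q(y)=(1-y)^2+y^2/m$ and
$P_s(i,n)=\sum_k k^{-s}\prod_{i\le t<n}q(\eta_t\lambda_k)$. The expected test
loss satisfies
\begin{equation}\label{eq:volterra}
L_n-\sigma^2=P_a(0,n)+\frac1m\sum_{t<n}\eta_t^2\,L_t\,P_{2b}(t+1,n).
\end{equation}
\end{theorem}
The short proof is recalled in Appendix~\ref{app:sgd}.

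\paragraph{Continuous time} The result of \cite{bm} is stated under an
approximation that replaces $q(y)$ by $e^{-2y}$, sums over time by integrals,
and $L_t$ on the right of \eqref{eq:volterra} by $\sigma^2$. The excess loss
then becomes
\begin{equation}\label{eq:J}
J_T(\eta)=\underbrace{S(\chi(0))}_{\text{Bias}}
+\underbrace{\int_0^T K(\chi(t))\,\eta(t)^2\,dt}_{\text{Variance}},
\qquad \chi(t)=\int_t^T\eta(t')\,dt',
\end{equation}
with
\begin{equation}\label{eq:spectral}
S(x)=f_a(2x),\qquad K(x)=\frac{\sigma^2}{m}f_{2b}(2x),\qquad
f_s(x)=\sum_{k\ge1}k^{-s}e^{-xk^{-b}}.
\end{equation}
For $s>1$, the quantity $x^{(s-1)/b}f_s(x)$ is a Riemann sum of mesh $x^{-1/b}$
for the bounded, unimodal, integrable function $y^{-s}e^{-y^{-b}}$. Hence
\begin{equation}\label{eq:fs}
f_s(x)\simeq \tfrac1b\,\Gamma\!\left(\tfrac{s-1}{b}\right)x^{-(s-1)/b}
\qquad(x\to\infty).
\end{equation}
The functional in \cite[Result 2]{bm} is \eqref{eq:J} with the corresponding
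power laws
\begin{equation}\label{eq:power}
S(x)=Bx^{-\alpha},\qquad K(x)=Vx^{-\gamma}.
\end{equation}
It is displayed there with $B=1$ and $V=\sigma^2/m$, while the constants that
match \eqref{eq:spectral} are
\begin{equation}\label{eq:BV}
B=\frac{\Gamma(\alpha)}{2^\alpha b},\qquad
V=\frac{\sigma^2\,\Gamma(\gamma)}{2^\gamma b\,m}.
\end{equation}
We allow any $B,V>0$ and put $\kappa=\alpha B/(2V)$.

\section{Optimal Control of the Learning Rate}

A schedule is \emph{admissible} if it is a measurable map $[0,T]\to[0,\emax]$.
Schedules that agree almost everywhere are identified. Where $\chi=0$ we have
$\eta=0$ almost everywhere, and any term with a factor $\eta$ is read as $0$.
For \eqref{eq:power}, the zero schedule has infinite loss.

\subsection{Optimal schedules and scaling laws}

\begin{result}[Optimal LR Schedule]\label{res:main}
Let $S,K$ be given by \eqref{eq:power}. For every $T>0$, the functional $J_T$
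has a unique admissible minimizer. It has the form
\begin{equation}\label{eq:shape}
\eta^*(t)=\eta_0\,\min\left\{1,\frac{T-t}{T-t_s}\right\}^{2b-1},
\qquad 0<\eta_0\le\emax,\quad 0\le t_s<T,
\end{equation}
and satisfies $\dot\chi\propto-\chi^{(2b-1)/(2b)}$ on $(t_s,T)$. For large $T$,
in the \textbf{Easy Phase} $(a>b)$,
\begin{equation}\label{eq:easy}
t_s=0,\qquad \eta_0=2b\left(\frac{\kappa}{2b}\right)^{b/a}T^{b/a-1},
\end{equation}
and in the \textbf{Hard Phase} $(a<b)$,
\begin{equation}\label{eq:hard}
\eta_0=\emax,\qquad
1-\frac{t_s}{T}\simeq
2b\left(\frac{\emax^{\,a}}{(2\kappa)^{b}}\right)^{\frac1{2b-1}}
T^{-\frac{b-a}{2b-1}}.
\end{equation}
If $a=b$, there is a plateau exactly when $\kappa>\emax$.
\end{result}

With the constants \eqref{eq:BV}, the prefactor in \eqref{eq:easy} is
$b\,[m\Gamma(1+\alpha)/(b\sigma^2\Gamma(\gamma))]^{b/a}$, in agreement with
\cite{bm}.

\begin{corollary}[Scaling Law]\label{cor:rate}
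The optimal value satisfies $J_T^*\simeq C\,T^{-(a-1)/\max(a,b)}$ for some
$C>0$. In the easy phase $C=aB(2b/\kappa)^{(a-1)/a}$. In the hard phase
$C=B\emax^{-\alpha}$, and the variance is $o(J_T^*)$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:proof}.

\paragraph{Interpretation} Take a schedule of area $X$ and add a short interval
at its \emph{start}, with learning rate $u$. No later value of $\chi$ changes.
With $g=-S'$, the loss therefore falls at the rate
\[
g(X)\,u-K(X)\,u^2 .
\]
The optimal schedule begins at the best admissible point of this parabola. The
vertex is $g(X)/(2K(X))=\kappa X^{1-a/b}$. As $X$ grows, the vertex drops below
the cap if $a>b$ and rises above it if $a<b$, which gives the two phases. The
largest admissible value $\mu$ of the parabola is the worth of one unit of
training time. The proof charges every schedule this price for time, after which
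the problem can be minimized pointwise.

\subsection{Spectral sums and discrete SGD}

The derivation in \cite{bm} starts from the sums \eqref{eq:spectral}, and
\cite{li} uses shifted power laws. The same proof covers both (see
Appendix~\ref{app:kernels}).

\begin{result}[Spectral Sums and Shifted Power Laws]\label{res:kernels}
Let $S,K$ be given by \eqref{eq:spectral}, with $B,V$ as in \eqref{eq:BV}, or by
$S=B(x+c_S)^{-\alpha}$ and $K=V(x+c_K)^{-\gamma}$ with $c_S,c_K>0$. For large
$T$, the functional $J_T$ has a unique admissible minimizer. It is constant on
$[0,t_s]$ and equals \eqref{eq:shape} up to an error $o(\eta_0)$, uniformly in
$t$. For $a\ne b$, Eqs.~\eqref{eq:easy} and \eqref{eq:hard} and
Corollary~\ref{cor:rate} remain true, with $\simeq$ in the easy-phase formula
for $\eta_0$.
\end{result}

The functional also gives the true optimal loss, with no continuous-time
approximation (see Appendix~\ref{app:sgd}). Here the cap has to make SGD stable
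in mean square:
\begin{equation}\label{eq:stable}
\left(1+\tfrac1m\right)\emax<2,\qquad
\rho:=\frac1m\sum_k\frac{\emax\lambda_k}{2-(1+\frac1m)\emax\lambda_k}<1 .
\end{equation}

\begin{result}[Exact SGD Loss]\label{res:sgd}
Assume \eqref{eq:stable}, and let $\eta^*$ and $J_T^*$ be as in
Result~\ref{res:main} and Corollary~\ref{cor:rate}, with the constants
\eqref{eq:BV}. If $a\ne b$, then
\[
\min_{\eta\in[0,\emax]^T}L_T-\sigma^2\simeq J_T^*,
\]
and the steps $\eta_t=\int_t^{t+1}\eta^*$ attain this asymptotic value. If
$a=b$, the same holds with $\asymp$.
\end{result}

\subsection{Comparison with earlier derivations}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Step & Derivation in \cite{bm} & This proof\\
\hline
Decay profile & Noether's theorem & equality in \eqref{eq:key}\\
Plateau & form posited once the cap is active & equality in \eqref{eq:key}\\
Area (easy phase) & evaluate the loss, then minimize & maximum of a parabola\\
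Switch (hard phase) & evaluate the loss, expand, minimize & the same parabola\\
Global optimality, uniqueness & not addressed & integral of \eqref{eq:key}\\
\hline
\end{tabular}
\caption{How each part of Result~\ref{res:main} is obtained.}
\label{tab:compare}
\end{table}

Table~\ref{tab:compare} compares the proof with \cite{bm}. The two-stage scheme
described in \cite{li} requires a constrained problem to be solved for each
area, and its value to be minimized afterwards. Here a single schedule is
constructed and compared directly with all others. Its loss need not be computed
to prove it optimal, and no existence theorem or necessary condition is invoked.
Our comparison with \cite{li,wen} rests on their statements and the strategies
they describe, not on a line-by-line reading of their appendices.

\section{Conclusions}

Polynomial decay and WSD are two cases of one feedback law,
$\eta=\min\{\emax,\sqrt{\mu/K(\chi)}\}$. Once $\mu$ is set to the gain from the
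best first step, a factored quadratic shows that this law is optimal. The
exponents and constants then follow by algebra.

\paragraph{Limitations and Future Directions} As in \cite{bm}, the statements
about the shape of the minimizer concern the continuous-time functional.
Result~\ref{res:sgd} controls the exact loss only to leading order. In the hard
phase the annealing profile affects a lower-order term. The replacement
$L_t\to\sigma^2$ is not justified at that order, because the learning rate is
not small when annealing begins. We do not claim that the exact discrete
minimizer has the profile \eqref{eq:shape} there. Batch size and momentum
schedules are not treated.

\appendix

\section{Derivation of the optimal schedule}\label{app:proof}

This appendix proves Result~\ref{res:main} and Corollary~\ref{cor:rate}. Recall
that $g=-S'$.

\paragraph{The schedule.} For $x>0$ let
\begin{equation}\label{eq:H}
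H(x)=\max_{0\le u\le\emax}\left[g(x)u-K(x)u^2\right]
=\max_{0\le y\le\emax g(x)}\left[y-\frac{K(x)}{g(x)^2}\,y^2\right].
\end{equation}
This function is positive and continuous. The second form shows that it is
non-increasing, since $g$ decreases and $K/g^2\propto x^{(2a-1)/b}$ increases.
Given $X>0$, set
\[
\mu=H(X),\qquad v(x)=\min\left\{\emax,\sqrt{\mu/K(x)}\right\},\qquad
\tau(x)=\int_0^x\frac{dy}{v(y)} .
\]
The integral converges because $\gamma<2$. Since $H$ is continuous and
non-increasing, $\tau(X)$ is a continuous increasing function of $X$ that tends
to $0$ with $X$. It is also at least $X/\emax$. We can thus fix $X$ by
$\tau(X)=T$, and $X\to\infty$ as $T\to\infty$. Define $\chi^*$ by
$\tau(\chi^*(t))=T-t$. Then $\eta^*=-\dot\chi^*=v(\chi^*)$ is admissible and
$\chi^*(0)=X$.

\paragraph{Optimality.} Put $p=Kv+\mu/v$. For every $x>0$ and $0\le u\le\emax$,
\begin{equation}\label{eq:key}
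\boxed{\;Ku^2+\mu-pu
=\mu\left(1-\frac uv\right)\left(1-\frac{Kv^2}{\mu}\,\frac uv\right)
\ \ge\ \mu\left(1-\frac uv\right)^2 .\;}
\end{equation}
Indeed, either $Kv^2=\mu$, or else $Kv^2<\mu$ and $u\le\emax=v$. Both sides
vanish at $u=v$, so $p=\min_{0<u\le\emax}(Ku+\mu/u)$. Equivalently,
\[
p-g=\min_{0<u\le\emax}\frac{\mu-(gu-Ku^2)}{u}.
\]
This is $\le0$ for $x\le X$, where $H(x)\ge\mu$, and $\ge0$ for $x\ge X$, where
$H(x)\le\mu$. Hence
\[
\Phi(x)=S(x)+\int_0^xp(y)\,dy
\]
is smallest at $x=X$. The integral is finite because $p\le2\mu/v$.

Now take any admissible $\eta$, put $x=\chi(t)$ and $u=\eta(t)$ in
\eqref{eq:key}, and integrate over $[0,T]$. (Where $\chi=0$, the inequality
reads $\mu\ge\mu$.) Since $\int_0^Tp(\chi)\eta\,dt=\int_0^{\chi(0)}p$, we get
\[
J_T(\eta)+\mu T\ \ge\ \Phi(\chi(0))
+\mu\int_0^T\left(1-\frac{\eta}{v(\chi)}\right)^2dt .
\]
For $\eta^*$ this is the equality $J_T(\eta^*)+\mu T=\Phi(X)$. Subtracting,
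\begin{equation}\label{eq:gap}
J_T(\eta)-J_T(\eta^*)\ \ge\
\mu\int_0^T\left(1-\frac{\eta}{v(\chi)}\right)^2dt .
\end{equation}
So $\eta^*$ is a minimizer. Any minimizer has $\eta/v(\chi)=1$ almost
everywhere. Integrating this over $[t,T]$ gives $\tau(\chi(t))=T-t$, that is,
$\chi=\chi^*$.

\paragraph{Shape.} Let $\eta_0=v(X)$, and define $x_s\le X$ by
$K(x_s)\eta_0^2=\mu$. On $[x_s,X]$ we have $v=\eta_0$. On $(0,x_s]$ we have
\[
v(x)=\eta_0\left(\frac{x}{x_s}\right)^{\frac{2b-1}{2b}},\qquad
\tau(x)=\frac{2b\,x_s}{\eta_0}\left(\frac{x}{x_s}\right)^{\frac1{2b}} .
\]
The first formula is the stated differential equation for $\chi$. Eliminating
$x$ gives \eqref{eq:shape}, with
\begin{equation}\label{eq:times}
t_s=\frac{X-x_s}{\eta_0},\qquad T-t_s=\frac{2b\,x_s}{\eta_0}.
\end{equation}
At $x=X$, the parabola in \eqref{eq:H} is $K(X)\,u\,(2u_0-u)$, where
$u_0=g(X)/(2K(X))=\kappa X^{1-a/b}$.

\paragraph{Easy phase.} Suppose $u_0\le\emax$, as holds for large $T$ when
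$a>b$. Then $\mu=K(X)u_0^2$, so $\eta_0=u_0$, $x_s=X$ and $t_s=0$. By
\eqref{eq:times}, $T=2bX^{a/b}/\kappa$ and $\eta_0=2bX/T$, which is
\eqref{eq:easy}.

\paragraph{Hard phase.} Suppose $u_0>\emax$, as holds for large $T$ when $a<b$.
Then $\mu=K(X)\emax(2u_0-\emax)>K(X)\emax^2$, so $\eta_0=\emax$ and
\[
\left(\frac{X}{x_s}\right)^{\gamma}=\frac{K(x_s)}{K(X)}
=\frac{2u_0}{\emax}-1>1 .
\]
For $a<b$ we have $u_0\to\infty$, so $x_s/X\to0$. By \eqref{eq:times},
$X\simeq\emax T$ and
$1-t_s/T\simeq2b\,x_s/X\simeq2b\,(2u_0/\emax)^{-1/\gamma}$, which is
\eqref{eq:hard}. For $a=b$ we have $u_0=\kappa$, and the two cases show that
$t_s>0$ exactly when $\kappa>\emax$. This proves Result~\ref{res:main}. \qed

\paragraph{Scaling law.} The variance of $\eta^*$ is
\[
\mu(T-t_s)+\eta_0\int_{x_s}^XK=2b\,\eta_0x_sK(x_s)+\eta_0\int_{x_s}^XK .
\]
In the easy phase this equals $bXg(X)=(a-1)S(X)$, so $J_T^*=aS(X)$ with
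$X=(\kappa T/2b)^{b/a}$. In the hard phase it is $O(x_sK(x_s))$, because
$\gamma>1$. Since $\emax K(x_s)=\mu/\emax\le g(X)=\alpha S(X)/X$ and $x_s=o(X)$,
the variance is $o(S(X))$, and $J_T^*\simeq S(\emax T)$. For $a=b$ we have
$\gamma-1=\alpha$, and rescaling time in \eqref{eq:J} gives
$J_T^*=T^{-\alpha}J_1^*$. This proves Corollary~\ref{cor:rate}. \qed

\section{Spectral sums and shifted power laws}\label{app:kernels}

We prove Result~\ref{res:kernels}. For both pairs, $g$ and $K$ are positive,
continuous and strictly decreasing on $[0,\infty)$. Each of $S,g,g',K,K'$ is
asymptotic at infinity to its counterpart for \eqref{eq:power}. For the sums,
this follows from \eqref{eq:fs} and $f_s'=-f_{s+b}$.

\paragraph{Optimality.} We have $x\,(\log(K/g^2))'\to(2a-1)/b>0$, so $H$ is
non-increasing on some interval $[R,\infty)$. It has a positive minimum on
$[0,R]$, and $H\le\emax g\to0$. For all large $X$, therefore, $H\ge H(X)$ on
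$[0,X]$ and $H\le H(X)$ on $[X,\infty)$. This is the only property of $H$ used
to derive \eqref{eq:gap}. For large $X$, the value $\tau(X)$ increases
continuously to infinity, so every large $T$ is reached. Thus $v(\chi^*)$ is
again the unique minimizer.

\paragraph{Shape.} Define $\eta_0$, $x_s$ and $t_s=(X-x_s)/\eta_0$ as before.
Either $x_s=X$ or $K(x_s)=\mu/\emax^2\to0$, so $x_s$ exists for large $T$ and
tends to infinity. Let $F(x)=\int_0^x\sqrt K\simeq2b\,x\sqrt{K(x)}$. On
$[0,x_s]$ we have $\tau=F/\sqrt\mu$, so $T-t_s\simeq2b\,x_s/\eta_0$. For
$t\ge t_s$, write $\chi^*(t)=yx_s$ with $y\in[0,1]$. Then
\[
\frac{\eta^*(t)}{\eta_0}=\sqrt{\frac{K(x_s)}{K(yx_s)}}\to y^{\frac{2b-1}{2b}},
\qquad
\frac{T-t}{T-t_s}=\frac{F(yx_s)}{F(x_s)}\to y^{\frac1{2b}} .
\]
Both limits are uniform in $y$, because the functions are monotone and the
limits are continuous. This gives \eqref{eq:shape} up to $o(\eta_0)$.

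In the two phases, the identities $\eta_0=u_0$ and $K(x_s)/K(X)=2u_0/\emax-1$
are unchanged, with $u_0=g(X)/(2K(X))\simeq\kappa X^{1-a/b}$. The rest of
Appendix~\ref{app:proof} for $a\neq b$ evaluates $S,g,K$ only at arguments
$\ge x_s\to\infty$, so its equalities hold up to factors $1+o(1)$. \qed

For the shifted pair, $F$ is affine in $(x+c_K)^{1/(2b)}$. The decay is then
exactly the $(2b-1)$th power of an affine function of $t$, as found in
\cite{li}.

\section{Long-time dynamics of SGD}\label{app:sgd}

\subsection{The recurrence}

Fix $w_t$ and put $\Delta_k=w_{t,k}-w_k^*$. On a fresh sample, $(\psi_k,e)$ is a
centered Gaussian pair with covariance $\lambda_k\Delta_k$, and
$\mathbb Ee^2=\sigma^2+\sum_j\lambda_j\Delta_j^2$. By the Gaussian fourth-moment
formula, $\psi_ke$ has mean $\lambda_k\Delta_k$ and variance
$\lambda_k\mathbb Ee^2+\lambda_k^2\Delta_k^2$. Averaging over the batch and then
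over $w_t$, we find that $c_{t,k}=\mathbb E\Delta_k^2$ satisfies
\[
c_{t+1,k}=q(\eta_t\lambda_k)\,c_{t,k}+\frac{\eta_t^2}{m}\lambda_kL_t,\qquad
L_t=\sigma^2+\sum_k\lambda_kc_{t,k}.
\]
Unrolling from $\lambda_kc_{0,k}=k^{-a}$ proves Theorem~\ref{thm:dyn}. \qed

\subsection{The optimal loss}

We prove Result~\ref{res:sgd}. All estimates are uniform over step sequences in
$[0,\emax]$.

\paragraph{Products.} By \eqref{eq:stable}, $0<q<1$ on $(0,\emax]$. So
$\phi(y)=-y^{-1}\log q(y)$ extends to a positive continuous function on
$[0,\emax]$, with $\phi(0)=2$. Let $c_1$ and $c_2$ be its minimum and maximum.
With $x=\sum_{i\le t<n}\eta_t$,
\begin{equation}\label{eq:P}
f_s(c_2x)\le P_s(i,n)\le f_s(c_1x),\qquad
P_s(i,n)\simeq f_s(2x)\quad(x\to\infty).
\end{equation}
For the second claim, fix $\epsilon\in(0,1)$. Outside a finite set of modes that
does not depend on the schedule, $|\phi(\eta_t\lambda_k)-2|\le\epsilon$. The
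exceptional modes are exponentially small in $x$. Up to that error, $P_s$ lies
between $f_s((2+\epsilon)x)$ and $f_s((2-\epsilon)x)$. Now use \eqref{eq:fs} and
let $\epsilon\to0$.

\paragraph{Boundedness.} Write $q_{t,k}=q(\eta_t\lambda_k)$ and
$\hat\eta=\max_t\eta_t$. We have
\[
\eta_t\lambda_k\le\frac{1-q_{t,k}}{2-(1+\frac1m)\emax\lambda_k},\qquad
\sum_{t<n}(1-q_{t,k})\prod_{t<j<n}q_{j,k}\le1,
\]
the second by the standard telescoping. Hence
$\frac1m\sum_{t<n}\eta_t^2P_{2b}(t+1,n)\le\rho\,\hat\eta/\emax$. Induction in
\eqref{eq:volterra} gives $L_n\le L_0/(1-\rho)$, and then
\begin{equation}\label{eq:Lbound}
0\le L_n-\sigma^2\le P_a(0,n)+O(\hat\eta).
\end{equation}

\paragraph{Lower bound.} Let $S,K$ be the power laws \eqref{eq:power} with the
constants \eqref{eq:BV}, and fix $\epsilon\in(0,1)$. There is an $R>0$ such
that, for all $x\ge0$,
\[
P_a(i,n)\ge(1-\epsilon)S(x+R),\qquad
\frac{\sigma^2}{m}P_{2b}(i,n)\ge(1-\epsilon)K(x+R).
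\]
For $x$ beyond some $x_0$, this holds for every $R$ by \eqref{eq:P}. For
$x\le x_0$ we have $P_s\ge f_s(c_2x_0)>0$, so it holds once $R$ is large.

View a step sequence as a piecewise constant function on $[0,T]$. Append a
polynomial decay of exponent $2b-1$, length $\epsilon T$ and area $R$. This tail
has peak $2bR/(\epsilon T)$, so it is admissible for large $T$. Its variance is
$4b^2VR^{1/b}/(\epsilon T)$. On $[t,t+1]$, for an integer $t<T$, the extended
schedule has $\chi\ge R+\sum_{t<j<T}\eta_j$. Since $K$ decreases and
$L_t\ge\sigma^2$, Eq.~\eqref{eq:volterra} gives
\[
L_T-\sigma^2\ge(1-\epsilon)
\left(J^*_{(1+\epsilon)T}-\frac{4b^2VR^{1/b}}{\epsilon T}\right).
\]
The exponent in Corollary~\ref{cor:rate} is less than $1$, so the last term is
negligible. Letting $T\to\infty$ and then $\epsilon\to0$ yields
$\min L_T-\sigma^2\ge(1-o(1))J_T^*$.

\paragraph{Upper bound.} Take $\eta_t=\int_t^{t+1}\eta^*$. The total area is
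$X$, so $P_a(0,T)\simeq S(X)$. Since $\eta_t^2\le\int_t^{t+1}(\eta^*)^2$, the
noise term in \eqref{eq:volterra} is at most
\[
\int_0^Tr(t)\,K(\chi^*(t))\,\eta^*(t)^2\,dt,\qquad
r(t)=\frac{L_{\lfloor t\rfloor}\,P_{2b}(\lfloor t\rfloor+1,T)}{m\,K(\chi^*(t))}.
\]
The area entering $P_{2b}$ is $x=\chi^*(\lfloor t\rfloor+1)$, and
$0\le\chi^*(t)-x\le\emax$. By \eqref{eq:P}, $P_{2b}=O((1+x)^{-\gamma})$, so $r$
is bounded uniformly in $t$ and $T$. This settles $a=b$. It also settles $a<b$,
where the variance of $\eta^*$ is $o(J_T^*)$.

For $a>b$ we have $K(\chi^*)(\eta^*)^2=\mu$ throughout, so the noise term is at
most $\mu T\int_0^1r(\theta T)\,d\theta$. Fix $\theta\in(0,1)$. Both
$\chi^*(\theta T)=X(1-\theta)^{2b}$ and $X-\chi^*(\theta T)$ diverge, while
$\hat\eta\le\eta_0\to0$. By \eqref{eq:P} and \eqref{eq:Lbound},
$L_{\lfloor\theta T\rfloor}\to\sigma^2$ and $r(\theta T)\to1$. Bounded
convergence gives
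\[
L_T-\sigma^2\le(1+o(1))\,(S(X)+\mu T)=(1+o(1))\,J_T^* ,
\]
which proves Result~\ref{res:sgd}. \qed

\end{document}
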